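# A SHORT PROOF THAT POLYNOMIAL INTERPOLATION OF CONTINUOUS M-ESTIMATORS IS WELL POSED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\rho$ be a nonnegative convex function on $\mathbb R$ that vanishes exactly at the origin. Pang and Yu [*SIAM J. Numer. Anal.*, 42 (2004), pp. 997–1017] proved that the map sending a polynomial of degree at most $n$ to its M-estimators, with loss $\rho$, on $n+1$ nonoverlapping, nondegenerate compact intervals is a homeomorphism onto $\mathbb R^{n+1}$. We give a short, self-contained proof. It rests on one mean value lemma, Fatou's lemma, and a sign perturbation, and it does not use invariance of domain. The perturbation also yields an iteration that, with exactly evaluated estimators, converges to the interpolant from every starting polynomial.

**Key words.** median, M-estimator, polynomial interpolation, mean value theorem, convex analysis

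**AMS subject classifications.** 41A05, 65D05, 65H10

## 1. Introduction.

The robust pyramid transforms of Donoho and Yu [3] require a polynomial with prescribed medians on adjacent intervals. Goodman and Yu [4] showed that this interpolation problem is well posed. Pang and Yu [5, Theorem 3.1] extended the result to the M-estimator of any convex loss $\rho\ge0$ that vanishes exactly at zero. Their theorem covers medians, quantiles, and Huber's estimator. It also covers averages, for which the problem is linear and is settled by the mean value theorem for integrals; see, e.g., [1].

The proof in [5], the only one we know for general $\rho$, has three substantial parts. Strict monotonicity of the estimator is proved in six steps, using level-set measures and a countability argument to get around the points where $\rho$ is not differentiable. Norm-coercivity is proved in four further steps, by rescaling $\rho$ and playing two adjacent intervals against each other. Finally, a global inversion theorem is invoked; for a map known only to be continuous, injective, and coercive, this rests on invariance of domain.

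We replace all three parts. Comparing the *left* derivative of $\rho$ along one function with its *right* derivative along another gives a mean value lemma in a few lines. This lemma contains uniqueness, continuity, and strict monotonicity of the estimator. Coercivity follows from Fatou's lemma on a single interval, found by counting the zeros of a vertical translate of the polynomial. Surjectivity follows by minimizing the largest residual, since any nonzero residual can be reduced by adding a polynomial with suitable signs.

Several ingredients are borrowed. The optimality condition (2.2) and the injectivity argument are those of [5], which also counts zeros in its coercivity proof. The conclusion of Lemma 2.1 is a reformulation, for intervals, of [5, Corollary 2.4(b)]; what we contribute is its direct proof. The sign perturbation is the classical device behind Chebyshev's alternation theorem [2, Chapter 3].

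Sections 2 and 3 contain the complete proof and assume no result of [4] or [5]. Section 4 records an algorithmic by-product.

## 2. Continuous M-estimators.

Throughout, $\rho:\mathbb R\to[0,\infty)$ is convex and vanishes exactly at $0$. No smoothness, symmetry, or strict convexity is assumed. Like every finite convex function on $\mathbb R$, $\rho$ is Lipschitz on bounded sets and has finite, nondecreasing one-sided derivatives $\rho'_-$ and $\rho'_+$ [6]. Comparison with the slopes of chords gives

$$
\rho'_+(r)\le\rho'_-(s)\quad\text{if } r<s,
\qquad\qquad
\rho'_+(r)<0<\rho'_-(s)\quad\text{if } r<0<s. \tag{2.1}
$$

Let $I$ be a compact interval with nonempty interior $I^\circ$. For $f\in C(I)$, put

$$
\theta_f(\mu):=\int_I\rho(f(t)-\mu)\,dt,\qquad \mu\in\mathbb R .
$$

This function is continuous, nonincreasing for $\mu\le\min f$, and nondecreasing for $\mu\ge\max f$. It therefore has a minimizer. If $\mu$ is any minimizer and $u:=f-\mu$, then $\theta_f(\mu\pm h)\ge\theta_f(\mu)$ for $h>0$, that is,

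$$
\int_I\frac{\rho(u)-\rho(u-h)}{h}\,dt\;\le\;0\;\le\;\int_I\frac{\rho(u+h)-\rho(u)}{h}\,dt .
$$

Letting $h\downarrow0$, we obtain by bounded convergence

$$
\int_I\rho'_-(u)\,dt\;\le\;0\;\le\;\int_I\rho'_+(u)\,dt. \tag{2.2}
$$

### 2.1. A mean value property.

**Lemma 2.1.** *Let $f,g\in C(I)$, and let $\mu$ and $\nu$ be any minimizers of $\theta_f$ and $\theta_g$, respectively. Then $\mu-\nu=f(t)-g(t)$ for some $t\in I^\circ$.*

*Proof.* Put $u:=f-\mu$ and $v:=g-\nu$. If the assertion fails, then $u-v$ has no zero in $I^\circ$, and by symmetry we may assume that $u>v$ there. By (2.1) and (2.2),

$$
\rho'_-(u)\ge\rho'_+(v)\ \text{ on } I^\circ,
\qquad\text{while}\qquad
\int_I\rho'_-(u)\,dt\le0\le\int_I\rho'_+(v)\,dt .
$$

Hence both integrals vanish, and $\rho'_-(u)=\rho'_+(v)$ almost everywhere.

Because $u>v$, the open sets $U:=\{t\in I^\circ:u(t)>0\}$ and $V:=\{t\in I^\circ:v(t)<0\}$ cover $I^\circ$. Neither is all of $I^\circ$, since by (2.1) one of the two integrals would then be nonzero. As $I^\circ$ is connected, $U\cap V$ is a nonempty open set. On this set $\rho'_+(v)<0<\rho'_-(u)$, contradicting equality almost everywhere. ∎

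Taking $g=f$ shows that $\theta_f$ has exactly one minimizer. It is the *continuous M-estimator* of $f$ on $I$, denoted $m(f;I,\rho)$. Clearly $m(0;I,\rho)=0$.

## 3. Interpolation of continuous M-estimators.

Let $n\ge0$, and let $I_0,\dots,I_n$ be compact intervals whose interiors are nonempty and pairwise disjoint. They may share endpoints, and we number them from left to right. Let $\Pi_n$ be the space of real polynomials of degree at most $n$, normed by $\|p\|:=\max\{|p(t)|:t\in I_0\cup\dots\cup I_n\}$. Define

$$
\mathbf M:\Pi_n\to\mathbb R^{n+1},\qquad \mathbf M(p):=(m_i(p))_{i=0}^n,\qquad m_i(p):=m(p;I_i,\rho).
$$

When polynomials are identified with their coefficient vectors, $\mathbf M$ is the map $\mathbf M_\rho$ of [5].

**Theorem 3.1** (Pang and Yu). *For $\rho$ as in section 2 and intervals as above, $\mathbf M$ is a homeomorphism of $\Pi_n$ onto $\mathbb R^{n+1}$.*

*Proof.* By Lemma 2.1, for all $p,q\in\Pi_n$ and every $i$,

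$$
m_i(p)-m_i(q)=(p-q)(t_i)\quad\text{for some } t_i\in I_i^\circ. \tag{3.1}
$$

*Step 1: $\mathbf M$ is continuous and injective.* By (3.1), $\|\mathbf M(p)-\mathbf M(q)\|_\infty\le\|p-q\|$. If $\mathbf M(p)=\mathbf M(q)$, then $p-q$ has the $n+1$ distinct zeros $t_0,\dots,t_n$, so $p=q$.

*Step 2: Preimages of bounded sets are bounded.* Suppose instead that $\|\mathbf M(p_k)\|_\infty<B$ for all $k$, while $\|p_k\|\to\infty$. By (3.1) with $q=0$, the polynomial $p_k+B$ takes the positive value $m_i(p_k)+B$ somewhere in each $I_i^\circ$. It has at most $n$ zeros, so some $I_j^\circ$ contains none of them. Thus

$$
p_k>-B\quad\text{throughout } I_j^\circ .
$$

Passing to a subsequence, we may assume that $j$ does not depend on $k$ and that $p_k/\|p_k\|$ converges to a nonzero polynomial $w$. Then $w\ge0$ on $I_j^\circ$, and so $w>0$ there except at finitely many points. Consequently the functions $u_k:=p_k-m_j(p_k)$ exceed $-2B$ on $I_j^\circ$ and tend to $+\infty$ almost everywhere there. Since $\rho'_-(u_k)\ge\rho'_-(-2B)$, Fatou's lemma applies. Together with (2.2) it gives the contradiction

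$$
0\;\ge\;\liminf_{k\to\infty}\int_{I_j}\rho'_-(u_k)\,dt\;\ge\;|I_j|\,\rho'_-(1)\;>\;0 .
$$

*Step 3: $\mathbf M$ is surjective.* Let $x_i$ be the left endpoint of $I_i$. For $\sigma\in\{-1,1\}^{n+1}$, define

$$
q_\sigma(t):=c_\sigma\,\sigma_n\prod_{1\le i\le n,\ \sigma_i\ne\sigma_{i-1}}(t-x_i),
$$

with $c_\sigma>0$ chosen so that $\|q_\sigma\|=1$. Then $q_\sigma\in\Pi_n$ and $\sigma_iq_\sigma>0$ on $I_i^\circ$ for every $i$.

Fix $b\in\mathbb R^{n+1}$ and put $\phi(p):=\|b-\mathbf M(p)\|_\infty$. Given $p$ with $d:=\phi(p)>0$, choose signs such that

$$
\sigma_i\,(b_i-m_i(p))\ge0,\qquad i=0,\dots,n. \tag{3.2}
$$

By (3.1), adding $\frac d2q_\sigma$ to $p$ changes $m_i$ by $\sigma_i\eta_i$, where $0<\eta_i\le d/2$. The left side of (3.2), which lies in $[0,d]$, therefore moves into $[-d/2,d)$. Hence

$$
\phi\bigl(p+\tfrac d2\,q_\sigma\bigr)<d=\phi(p). \tag{3.3}
$$

By Steps 1 and 2, $\phi$ is continuous and has bounded sublevel sets, so it attains its minimum on $\Pi_n$. By (3.3) this minimum is zero. Thus $b$ lies in the range of $\mathbf M$.

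*Step 4: $\mathbf M^{-1}$ is continuous.* If $\mathbf M(p_k)\to\mathbf M(p)$, then $(p_k)$ is bounded by Step 2, and its only possible accumulation point is $p$ by Step 1. Hence $p_k\to p$. ∎

*Remark.* The proof never compares the loss on one interval with the loss on another. It therefore applies verbatim when each $I_i$ has its own loss $\rho_i$ as in section 2, for instance when a different quantile is prescribed on each interval.

For a common loss, the argument of [5] also gives a linear lower bound $\|\mathbf M(p)\|_\infty\ge c\|p\|$ for large $\|p\|$. That bound is not part of the theorem, and we neither use nor reprove it. With different losses it can fail. Take $n=1$, $I_0=[-1,0]$, $I_1=[0,1]$, $\rho_0(s)=e^s-1-s$, and $\rho_1(s)=\rho_0(-s)$. For $p(t)=\lambda t$ with $\lambda>0$, one finds

$$
m_0(p)=-m_1(p)=\log\frac{1-e^{-\lambda}}{\lambda},
$$

whose modulus grows only logarithmically in $\lambda$.

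## 4. A descent method for interpolation.

The convergence theorems for Newton's method in [5] assume that $\rho\in C^2$ and $\rho''>0$, which excludes the median. Repeating the perturbation of Step 3 gives a method that needs no such assumption. Given $b\in\mathbb R^{n+1}$ and $p_0\in\Pi_n$, let $\sigma^k$ be any sign vector satisfying (3.2) at $p_k$, and set

$$
p_{k+1}:=p_k+\tfrac12\,\phi(p_k)\,q_{\sigma^k},\qquad k=0,1,\dots. \tag{4.1}
$$

**Proposition 4.1.** *Under the assumptions of Theorem 3.1, the sequence (4.1) converges to $\mathbf M^{-1}(b)$ for every $p_0\in\Pi_n$.*

*Proof.* By (3.3), the numbers $\phi(p_k)$ are nonincreasing; let $d$ be their limit. By Step 2, $(p_k)$ is bounded. Choose a subsequence along which $p_k$ converges to some $p$ and $\sigma^k$ equals a fixed $\sigma$. By continuity, $\phi(p)=d$ and the pair $(p,\sigma)$ satisfies (3.2). Along the same subsequence $p_{k+1}\to p+\frac d2q_\sigma$, so $\phi(p+\frac d2q_\sigma)=d$. By (3.3) this forces $d=0$. Thus $\mathbf M(p_k)\to b$, and Step 4 completes the proof. ∎

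The proposition presumes exact evaluation of $\mathbf M$, and no rate of convergence is claimed.

## REFERENCES

[1] L. Bruni Bruno and W. Erb, *The Fekete problem in segmental polynomial interpolation*, preprint, arXiv:2403.09378, 2024.

[2] E. W. Cheney, *Introduction to Approximation Theory*, McGraw-Hill, New York, 1966.

[3] D. L. Donoho and T. P.-Y. Yu, *Nonlinear pyramid transforms based on median-interpolation*, SIAM J. Math. Anal., 31 (2000), pp. 1030–1061.

[4] T. N. T. Goodman and T. P.-Y. Yu, *Interpolation of medians*, Adv. Comput. Math., 11 (1999), pp. 1–10.

[5] J.-S. Pang and T. P.-Y. Yu, *Continuous M-estimators and their interpolation by polynomials*, SIAM J. Numer. Anal., 42 (2004), pp. 997–1017.

[6] R. T. Rockafellar, *Convex Analysis*, Princeton University Press, Princeton, NJ, 1970.
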